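# Triggering Alone Cannot Fully Accelerate the Zero-Gradient-Sum Algorithm: A High-Dimensional Lower Bound for Deterministic Asynchronous Mechanisms with Limited Overshoot

Claude

*Autonomous unpublished manuscript*

**Abstract—** We ask how few broadcasts the sample-and-hold zero-gradient-sum (ZGS) algorithm can use when its triggering mechanism is designed freely. We allow every deterministic mechanism that acts causally on the state histories of all agents, including asynchronous mechanisms with arbitrary internal dynamics. On every connected graph, for large condition number $\kappa$ and dimension at least $\kappa$, we construct strongly convex costs with Lipschitz gradients on which the mechanism needs more than $\kappa^{1/2+c_0}$ triggering instants to reach relative error $\kappa^{-3}$, unless the error first grows by a factor $\exp(\kappa^{1/20})$. Here $c_0>0$ is a small absolute constant. Accelerated dual methods need only $O(\sqrt\kappa\log\kappa)$ rounds on a fixed undirected graph. We also show that asynchrony is a real source of power: on a three-agent network with two isotropic quadratic costs, a fixed asynchronous schedule reproduces Nesterov's method exactly.

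## I. Introduction

In distributed optimization, a network of agents minimizes the sum of their private costs by exchanging messages with neighbors. Since transmissions are expensive, an algorithm is judged largely by how many it needs.

Event triggering is a standard way to reduce this number. One fixes a continuous-time algorithm, holds each transmitted value until the next transmission, and designs a rule that decides when to transmit, see, e.g., [3], [4], [7]. Du, Yi, George, Johansson and Yang [1] applied this approach to the ZGS algorithm of [2]. Their rule uses internal dynamic variables, in the spirit of [5], [6]. It gives exponential convergence without Zeno behavior, and its savings are illustrated by simulation.

This leaves open how much any such rule can save. The benchmark is known. On a fixed undirected graph, accelerated dual methods need a number of rounds proportional to $\sqrt\kappa$ up to logarithms, and this order is optimal [8], [9]. These methods use the same local computation as the ZGS algorithm, but they add momentum. Could a sufficiently good triggering rule do as well?

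When all agents transmit together, the ZGS algorithm is gradient descent on a dual problem, and the inter-event times are its step sizes. Step sizes alone give the square-root rate for quadratic costs [10] and, asymptotically, for separable costs [12]. For general costs, predetermined steps attain the exponent $\log_{1+\sqrt2}2\approx0.786$ [11] and cannot improve it [13]–[15], whereas adaptive steps can [16]. Lower bounds for adaptive rules that must control the error at every iterate appear in [17]. All these results concern a single sequence of steps. Mechanisms such as that of [1] are asynchronous, and stale values can act as momentum [18].

*Statement of Contributions:* We prove a lower bound of $\kappa^{1/2+c_0}$ triggering instants for the ZGS algorithm on every connected graph, and on every strongly connected digraph. It holds for large $\kappa$, in high dimension, over strongly convex costs with Lipschitz gradients. It covers every deterministic causal mechanism whose overshoot is at most $\exp(\kappa^{1/20})$, even a centralized one that monitors all agents continuously. We also give an example in which asynchronous broadcasts implement Nesterov's method. Thus the asynchronous problem cannot simply be identified with a step-size problem.

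Compared to [8], [9], our bound concerns one algorithm but is polynomially larger. Compared to the limitation of event-triggered control in [19], it concerns optimization complexity rather than disturbance attenuation. The proof builds on resisting oracles [20], tridiagonal chains [21], logarithmic potentials as used in [12], and the transfer of error to new coordinates as in [13].

Section II collects preliminaries, and Section III defines the admissible mechanisms. Section IV proves the lower bound. Section V gives the example, and Section VI concludes.

## II. Preliminaries

Let $\mathcal G$ be a graph on $N\ge2$ agents with weights $a_{ij}\ge0$ and Laplacian $L$. We assume that it is strongly connected, which includes the connected undirected case. In particular, $L_{ii}=\sum_ja_{ij}>0$.

Let $\mathcal F_{m,M}$ denote the $m$-strongly convex functions with $M$-Lipschitz gradient, and put $\kappa=M/m$. Then $f\in\mathcal F_{m,M}$ if and only if its conjugate satisfies $f^*\in\mathcal F_{1/M,1/m}$, and $\nabla f^*=(\nabla f)^{-1}$.

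**Lemma 1.** *Let $Y(t),\nu(t)\in\mathbb R^n$ and $s(t)\in\mathbb R$ satisfy, for all $t<t'$ in an interval,*
$$\begin{aligned}\|\nu(t')-\nu(t)\|&\le\delta\|Y(t')-Y(t)\|,\\ |s(t')-s(t)-\langle\nu(t),Y(t')-Y(t)\rangle|&\le\delta\|Y(t')-Y(t)\|^2.\end{aligned}\tag{1}$$
*Then $\nu(t)=\nabla S(Y(t))$ for some $S:\mathbb R^n\to\mathbb R$ with $7\delta$-Lipschitz gradient.*

*Proof:* By Wells' theorem [22], an extension with $A$-Lipschitz gradient exists if every pair of data points satisfies
$$|s'-s-\tfrac12\langle\nu+\nu',Y'-Y\rangle|\le\tfrac A4\|Y'-Y\|^2-\tfrac1{4A}\|\nu'-\nu\|^2 .$$
Condition (1) gives this with $A=7\delta$. ■

For a polynomial $P$ of degree at most $k$ and $\Theta\ge4$, the classical Chebyshev and Nikolskii inequalities give
$$|P(0)|\le e^{Ck/\sqrt\Theta}\max_{[2,\Theta]}|P|,\qquad \max_{[2,\Theta]}|P|\le(k+1)\|P\|,\tag{2}$$
where $\|P\|$ is the $L^2$ norm for the uniform probability measure on $[2,\Theta]$.

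Let $w$ be the probability measure on $[1,2]$ with density proportional to $\lambda^{-3/2}$.

**Lemma 2.** *If a polynomial satisfies $P(-1)\ne0$ and $|P(\lambda)|\le A|P(-1)|$ for all complex $|\lambda|\le4$, then $\int\big|\log|P/P(-1)|\big|\,dw\le C(A)$.*

*Proof:* Divide $P/P(-1)$ by the Blaschke factors of the disc $|\lambda|<4$ that correspond to its zeros in $|\lambda|\le3$. The quotient is bounded by $A$, and evaluating it at $-1$ bounds the number of these zeros. The quotient has modulus at least one at $-1$, so Harnack's inequality bounds it from below on $[1,2]$. The logarithm of the modulus of each Blaschke factor is bounded in $L^1(w)$. ■

The next lemma says that gradient descent with a spread spectrum does not return close to its own past.

**Lemma 3.** *There is $c>0$ with the following property. Let $0\le u\le h_0$ and $h_1,\dots,h_k\ge0$, and put*
$$P=\prod_{l=0}^k(1-h_l\lambda),\qquad Q=1-u\lambda,\qquad\Delta=\log\frac{P(-1)}{Q(-1)}.$$
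*Then $|P-Q|\ge c\min(1,\Delta)\max(|P|,|Q|)$ on a set of $w$-measure at least $1/2$.*

*Proof:* Otherwise there is a sequence of examples with $\Delta>0$ and $\delta\to0$ such that $\varphi=\log|P/Q|$ satisfies $|\varphi|\le\delta\min(1,\Delta)$ on a set of measure at least $1/2$. After passing to a subsequence, there are two cases.

Suppose that the number of roots of $P$ in $[1/2,4]$ tends to infinity. Remove the $0.01$-neighborhood of $1/u$ from $[1,2]$. On the remainder, eventually,
$$\varphi''\le-\tfrac12\sum_l(\lambda-1/h_l)^{-2}\le-1.$$
Split the remainder at the roots. On a piece $J$ with a root as an endpoint, $\varphi''\le-1/(2|J|^2)$, so $\{|\varphi|\le\delta\}$ occupies length at most $C\sqrt\delta|J|$. There are at most two other pieces, and each contributes at most $C\sqrt\delta$. The total length is at most $0.02+C\sqrt\delta$, a contradiction.

Suppose instead that this number is bounded. We may assume that these roots converge, and that $1/u$ converges in $[0,\infty]$. Choose finitely many closed intervals in $[1,2]$, of total measure above $3/4$, that avoid the limits. Join them to $-1$ through the upper half-plane by a bounded simply connected domain $\Omega$ whose closure avoids the limits and $[0,1/2]\cup[4,\infty)$.

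On $\Omega$, eventually, $|1-h\lambda|\ge c(1+h)$ for $h\in\{u,h_0,\dots,h_k\}$. The branch $\Psi=\log(P/Q)$ with $\Psi(-1)=\Delta$ therefore satisfies
$$|\Psi'|\le C\Big(\frac{h_0-u}{(1+h_0)(1+u)}+\sum_{l\ge1}\frac{h_l}{1+h_l}\Big)\le C\Delta .$$
A subsequence of $\Psi/\Delta$ converges locally uniformly to an analytic function that equals $1$ at $-1$. Its imaginary part is constant on each chosen interval. Its real part vanishes on a subset of these intervals of positive measure. By the identity theorem, it is a purely imaginary constant, a contradiction. ■

## III. Problem Formulation and Motivation

Agent $i$ has a cost $f_i\in\mathcal F_{m,M}$ on $\mathbb R^n$, and $x^*$ minimizes $\sum_if_i$. Let $\hat x_i(t)$ be the state that agent $i$ broadcast most recently. The sample-and-hold ZGS algorithm is
$$\dot y_i=\sum_ja_{ij}(\hat x_j-\hat x_i),\qquad x_i=\nabla f_i^*(y_i),\qquad y_i(0)=0.\tag{3}$$
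For twice continuously differentiable costs, this is algorithm (8) of [1], with the gain absorbed into the weights. We write $e(t)=\max_i\|x_i(t)-x^*\|$.

**Definition 1.** A *mechanism* assigns to each continuous path $x:[0,\infty)\to\mathbb R^{Nn}$ a strictly increasing sequence of triggering instants, and a nonempty set of broadcasting agents for each instant. All agents broadcast at time $0$. The broadcasts in $[0,t]$ depend only on the path on $[0,t]$.

A mechanism may depend on $\mathcal G,m,M,n$. It may use any internal variables driven by the path. These include the gradients $y_i(t)$ and the increments of the costs along the path. The dynamic law (12) of [1] and all fixed schedules are examples.

Our question is whether some mechanism makes (3) as economical as an accelerated method.

## IV. A Lower Bound for Asynchronous Triggering Mechanisms

**Theorem 1.** *There is an absolute constant $c_0>0$ with the following property. For every strongly connected $\mathcal G$ there is $\kappa_0$ such that, for $\kappa\ge\kappa_0$, $n\ge\kappa$ and every mechanism, there are costs $f_1,\dots,f_N\in\mathcal F_{m,M}$ with $e(0)>0$ for which the following holds. If*
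$$e(\bar t)\le\kappa^{-3}e(0)\qquad\text{and}\qquad\max_{t\le\bar t}e(t)\le\exp(\kappa^{1/20})\,e(0),\tag{4}$$
*then $[0,\bar t)$ contains more than $\kappa^{1/2+c_0}$ triggering instants.*

**Remark 1.** Any stability estimate with a constant polynomial in $\kappa$ implies the second condition in (4). The theorem does not cover randomized mechanisms, or mechanisms that inspect Hessians or query the costs away from the trajectory. The hard costs need not be twice differentiable, whereas [1] assumes that they are. The proof gives only a small, nonexplicit $c_0$.

The costs are constructed while the mechanism runs, as sums over orthogonal blocks. A quadratic block forces the mechanism to use many long inter-event times. Nonquadratic blocks make the error grow if it does so without also broadcasting very often.

### A. One nonquadratic block

Fix an agent $i$, called the *owner*, and an integer $H\ge1$. Let $\mathcal H$ be the space of $\mathbb R^{H+1}$-valued polynomials of degree at most $H+1$, with the $L^2(w)$ inner product. Let $\mathbf e_0,\dots,\mathbf e_H$ be the constant coordinate vectors. Let $\Lambda$ be multiplication by $\lambda$ followed by orthogonal projection onto $\mathcal H$. Its spectrum lies in $[1,2]$.

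The block consists of vectors $Y=(Y^0,\dots,Y^p)\in\mathcal H^{p+1}$ with $p=4H^2$, and $\Lambda$ acts on each *site* $Y^l$. Put $\epsilon=\epsilon_0/\sqrt p$, where the small constant $\epsilon_0$ depends only on $\mathcal G$. Define $B=D^{\mathsf T}D/4$ by
$$(DY)^0=\epsilon Y^0-Y^1,\qquad(DY)^l=Y^l-Y^{l+1}\ \ (0<l<p),\qquad(DY)^p=Y^p.$$
Let $z=(1,\epsilon,\dots,\epsilon)$, and write $z\cdot Y\in\mathcal H$ for the corresponding weighted sum of the sites. Since $\|D\|\le2$ and $\|D^{-1}\|\le(p+1)/\epsilon$,
$$c\,\epsilon_0^2H^{-6}I\preceq B\preceq I,\qquad z\cdot BY=\tfrac\epsilon4Y^p.\tag{5}$$

Consider the system
$$\dot Y_l=\frac1{L_{ii}}\sum_ja_{lj}(\hat X_j-\hat X_l),\qquad X_i=\Lambda Y_i+\nu(t),\qquad X_l=BY_l\ \ (l\ne i).\tag{6}$$
Initially $Y_i=(\mathbf e_0,0,\dots,0)$, all other $Y_l$ vanish, and $\hat X_l=X_l$. The owner broadcasts at time $0$. Define
$$G(u)=\int\log|1-u\lambda|\,dw,\qquad \psi(u)=G(u)+\gamma\Big(\tfrac12\mathbf 1_{u\ge2R}-\tfrac15\mathbf 1_{R<u<2R}-\tfrac{C_0}R\mathbf 1_{u\ge1}\Big).\tag{7}$$

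**Lemma 4.** *There are absolute constants $\gamma\in(0,1/2)$, $C_0\ge1$ and $R\ge(100C_0)^4$ such that the following holds for small $\epsilon_0$. One can generate a continuous $\nu(t)$, with $\nu(0)=0$, from the broadcasts before time $t$, so that whenever $[0,\bar t)$ contains at most $H$ triggering instants:*

*(a) $\nu(t)=\nabla S(Y_i(t))$ on $[0,\bar t]$ for some $S$ with $\frac12$-Lipschitz gradient.*

*(b) If the owner's broadcasts cut $[0,\bar t]$ into pieces of lengths $h_k$, then*
$$\sum_k\psi(h_k)\le2\log^+\|X_i(\bar t)\|+C.$$

*Proof:* Call the owner's broadcast times $t_k$ *samples*, and the intervals between them *steps*. We choose absolute constants $K$ and $\ell$, then a small $\eta$, then a large $R$, and finally $\epsilon_0$. In this proof, $c$ and $C$ are absolute and do not depend on $\eta$ or $R$.

*Step 1: Removing the other agents.* The force $\nu$ will vanish outside at most $2H$ nonoverlapping *episodes*. Let $z_j$ be $z$ with its entries beyond site $jH$ set to zero. During episode $j=1,2,\dots$ we take
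$$\nu(t)=\frac{z_j}{\|z_j\|^2}\otimes F(t),\qquad F(t)\in\mathcal H .$$
Outside the episodes we put $F=0$.

For given broadcast times, (6) is linear in the initial state and the sampled forces. Each triggering instant extends the support by at most one site. Hence the response to the initial state stays within sites $0,\dots,H$. The response to episode $j$ stays within sites $0,\dots,(j+1)H$.

Site $p$ is never reached, so (5) gives $z\cdot\hat X_l=0$ for $l\ne i$. Consequently $W=z\cdot Y_i$ satisfies
$$\dot W=-g_k,\qquad g_k=\lambda W(t_k)+F(t_k),\qquad t\in[t_k,t_{k+1}),\tag{8}$$
whatever the other agents do. With the forces below, each sample raises the degree by at most one, so the projection in $\Lambda$ has no effect.

*Step 2: The rule.* Define the *credit* $s$ by $s(0)=\eta^2/2$ and $\dot s=\langle\nu,\dot Y_i\rangle$. Let $s_j$ be its value at the start of episode $j$.

There are two kinds of episodes, pulses and charges. Each pulse acts on a previously unused coordinate of $\mathbb R^{H+1}$. Let $U_k$ be $W(t_k)$ with the coordinate of the pulse in progress, if any, set to zero. Put
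$$\Phi_k=\int\log|U_k|\,dw,\qquad\log d_k=\min_{w(E)=1/2}2\int_E\log|U_k|\,dw .$$
Then $d_k\le e^{\Phi_k}\le\|W(t_k)\|$.

- A *pulse* starts at a sample $t_k$ if no episode is in progress and $s(t_k)\ge\eta^2d_k^2$. Its force is $F=-a\,q(t)\mathbf e$, where $\mathbf e$ is an unused coordinate vector and $a=4\sqrt{s_j}$. The profile $q$ rises from $0$ to $1$ at rate $1/\ell$. It stays at $1$ until either $s=s_j/K$ or $t=t_k+K$. We call the second case a *timeout*. It then falls to $0$ at rate $1/\ell$.

- A *charge* starts when the age $u=t-t_k$ of a step reaches $R$. Its force is
$$F=b(t)\lambda W(t),\qquad b=\frac{16s_jq}{R^2\|g_k\|^2},\qquad q=\min\Big(\frac uR-1,\,2-\frac uR\Big).$$
It is complete at $u=2R$. If a sample interrupts it earlier, $q$ falls from its current value to $0$ at rate $1/\ell$.

Set $b=0$ outside charges. Since $R>K+1$, the episodes do not overlap. At most two start in each step.

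On step $k$, the coordinate $\mathbf e_0$ and the coordinates of finished pulses are multiplied by $1-(1+b(t_k))u\lambda$. As long as $b\le1/2$, Lemma 2 gives $d_{k+1}\ge c(1+h_k)d_k$. For $h_k\le1/6$ we also have $d_{k+1}\ge e^{-6h_k}d_k$. Hence there is $c_1\in(0,1]$ such that
$$d_{k'}\ge c_1\big(1+\max_{k\le l<k'}h_l\big)d_k\tag{9}$$
whenever all but two of these steps have total length at most $1$. We fix $K=4/c_1^2$ and $\ell=10^{-4}/K$.

*Step 3: Estimates for one episode.* Introduce the parameter $\sigma$ by $d\sigma=dt/(1+t-t_k)$ on step $k$. A time is *near* an episode if it lies within $\sigma$-distance $1$ of it. We prove the following by a joint induction over the samples, in which the estimates on a step use only forces already sampled:
$$b\le\tfrac12,\qquad\|F(t)\|^2\le Cs(t),\qquad0<s(t)\le C\eta^2d_k^2\quad\text{on step }k,\tag{10}$$
$$s(t')\le Cs(t)\quad\text{if }0\le\sigma(t')-\sigma(t)\le1.\tag{11}$$
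For small $\eta$, (10) implies $\frac12\|\lambda W(t_k)\|\le\|g_k\|\le3\|W(t_k)\|$.

By Step 1, only episodes $j,j+1,\dots$ contribute to $(z-z_j)\cdot\dot Y_i$. Near episode $j$, their forces are at most $C\sqrt{s_j}$, and they have acted for time at most $CR$. Since $\|z-z_j\|\le\epsilon_0$, Gronwall's inequality gives
$$\|z_j\cdot\dot Y_i-\dot W\|\le C_{R,\mathcal G}\,\epsilon_0\sqrt{s_j}\quad\text{near episode }j.\tag{12}$$
Also $1\le\|z_j\|^2\le1+\epsilon_0^2$. The computations below give $\int|\langle F,\dot W\rangle|\,dt\le Cs_j$ over the episode. We can therefore choose $\epsilon_0$ so that each increment of $s$ during the episode differs from the *work* $\int\langle F,\dot W\rangle\,dt$ by at most $s_j/R$.

Consider a pulse, and let $V(t,\lambda)$ be its coordinate of $W$. On step $l$,
$$\dot V=aq(t_l)-\lambda V(t_l).$$
Define the impulse $I$ by $\dot I=aq(t_l)$, starting from zero. Before $q$ begins to fall, and while $I\le a/4$, induction gives
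$$0\le V\le I,\qquad\tfrac12aq(t_l)\le\dot V\le aq(t_l).$$
Indeed, $I(t_l)\le\ell aq(t_l)$ during the rise, and $q(t_l)=1$ afterwards.

If $I$ reached $a/4$ in this period, the work would be at most $-a^2(1/4-\ell)/2=-(2-8\ell)s_j$. The stopping rule excludes this. Hence $q$ begins to fall within time $1/4$ of any sample taken while $q=1$. During the fall $|\dot V|\le2a$, so the remaining work is at most $32\ell s_j$ in absolute value. We conclude the following.

- Throughout a pulse, $s_j/(2K)\le s\le2s_j$.
- A pulse without timeout ends with $s\le2s_j/K$.
- A timeout requires a step of length at least $K-1$ that starts during the pulse.
- All but two of the steps that start during a pulse have total length at most $1$.

Now consider a charge on step $k$. The bound on $s_j$ in (10) gives $b\le C\eta^2/R^2$. Before any interruption,
$$\langle\lambda W,\dot W\rangle=u\langle\lambda g_k,g_k\rangle-\langle\lambda W(t_k),g_k\rangle\in[R/2,\,5R]\cdot\|g_k\|^2 .$$
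Since $\int q\,du=R/4$, a complete charge does work between $2s_j$ and $20s_j$. Throughout the charge $\|W\|\le3R\|g_k\|$. Hence $\|F\|\le C\sqrt{s_j}$, and the work after an interruption is at most $432\ell s_j$ in absolute value. Thus $e^{-1/10}s_j\le s\le22s_j$ during every charge, and a complete charge at least doubles $s$.

Only charges and timeouts can leave $s$ larger than at their start. Each requires a step of length at least $1$. This proves (11).

*Step 4: The upper bound on the credit.* Let $\rho_k=s(t_k)/(\eta^2d_k^2)$. We claim that $\rho_k\le c_1^{-2}$ at every sample that is not interior to a pulse. Initially $\rho_0=1/2$. Let $k<k'$ be consecutive such samples, and apply (9).

- If a charge starts between them, then $\rho_{k'}\le C\rho_k/R^2$. A bound $C/R^2$ also holds at all later samples inside this charge and at the first sample after it.
- If no episode is active between them, then $\rho_k<1$, and so $\rho_{k'}\le c_1^{-2}$.
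- If only a pulse occurs, then $\rho_{k'}\le2\rho_k/(Kc_1^2)$ without timeout, and $\rho_{k'}\le2\rho_k/(K^2c_1^2)$ with timeout. Both bounds are at most $\rho_k$.

This proves the claim. Together with (9) and the bounds on $s$ within episodes, it gives (10) and closes the induction.

*Step 5: Proof of (a).* Let $t=t_k+u$ lie in step $k$, and let $t'>t$ lie in step $k'$. Put $\Delta=\sigma(t')-\sigma(t)$. Apply Lemma 3 to the coordinates present in $U_k$. The factors $1+b$ in the step lengths only increase the parameter $\Delta$ of that lemma. By Lemma 2 and Jensen's inequality,
$$\|W(t')-W(t)\|\ge c\min(1,\Delta)(1+u)d_k.\tag{13}$$
Moreover, $\|Y_i(t')-Y_i(t)\|\ge\frac12\|W(t')-W(t)\|$.

Suppose first that $\Delta\ge1$. Apart from the coordinates of $U_k$, the vector $W(t)$ has at most one nonzero coordinate $V(t)$, and $\|V(t)\|\le C(1+u)d_k$. On the set provided by Lemma 3,
$$|W(t')|\le C\big(|W(t')-W(t)|+|V(t)|\big).$$
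The $L^2$ norm of the left side on that set is at least $cd_{k'}$. With (13), this gives $\|W(t')-W(t)\|\ge c\max(d_k,d_{k'})$. Now (10) yields (1) with $\delta=C\eta$.

Suppose next that $\Delta<1$. Every episode $j$ that meets $[t,t']$ has $s_j\le C\eta^2d_k^2$, by Step 3, (10) and (11). Let $F_j$ be its force, extended by zero. We use the following bounds near the episode.

- For a pulse, $F_j$ is $C\sqrt{s_j}$-Lipschitz in $\sigma$. It involves only the coordinate $V$, and $\|dV/d\sigma\|\le C\sqrt{s_j}$.
- For a charge on step $l$, we have $\|W\|+\|dW/d\sigma\|\le CR\|g_l\|$. The Lipschitz constant of $F_j$ in $\sigma$ is at most $Cs_j/(R\|g_l\|)\le C\sqrt{s_j}$.

These speed bounds persist for $\sigma$-distance $1$ after the episode, because a later step multiplies $\|W\|$ or $\|V\|$ by at most $1+3h\le(1+h)^3$. In both cases, the Lipschitz constant times the speed is at most $Cs_j$. By (12), for small $\epsilon_0$, this remains true with $z_j\cdot Y_i$ in place of $W$.

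At most two episodes contribute to each difference $\nu(\tau)-\nu(t)$. Therefore
$$\|\nu(t')-\nu(t)\|\le C\eta d_k\Delta,\qquad\Big|\int_t^{t'}\langle\nu(\tau)-\nu(t),\dot Y_i\rangle\,d\tau\Big|\le C\eta^2d_k^2\Delta^2 .$$
By (13), condition (1) again holds with $\delta=C\eta$. We fix $\eta$ so that $7\delta\le1/2$. Lemma 1 proves (a).

*Step 6: Proof of (b).* We have
$$\Phi_{k+1}-\Phi_k=G\big((1+b(t_k))h_k\big)+\Gamma_k,$$
where $\Gamma_k\ge0$ is the gain from including the coordinate of a pulse that has just finished.

Consider a pulse that starts at $t_k$ and has total impulse $I$. Let $t_{k'}$ be the first sample at or after its end, and put $h=h_{k'-1}$. Then
$$V(t_{k'},\lambda)=\sum_{l=k}^{k'-1}h_l\,a\,q(t_l)\prod_{l<r<k'}(1-h_r\lambda).$$
All these steps except the last have total length at most $K+1$. It follows that $V(t_{k'},-1)\ge c(1+h)I$, and that $|V(t_{k'},\lambda)|\le CV(t_{k'},-1)$ for $|\lambda|\le4$.

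Let $E$ attain the minimum that defines $d_k$. By Lemma 2, the geometric mean of $|V(t_{k'})|$ on $E$ is at least $c(1+h)I$. The geometric mean of the norm of the older coordinates on $E$ is at most $C(1+h)d_k$. We have $a\ge4\eta d_k$ and $I\le a$. Convexity of $v\mapsto\log(1+e^{2v})$ therefore gives
$$\Gamma_{k'-1}\ge c\eta^2(I/a)^2 .$$

The work of the pulse is at most $CaI$ in absolute value. So the decrease $\omega$ of $\log s$ during the pulse satisfies $\omega\le C(I/a+1/R)$. Without timeout, $\omega\ge\log2$, and hence $I/a\ge c$. It follows that, with $\gamma=c_2\eta^2/R$ and suitable absolute constants $c_2$ and $C_0$,
$$\Gamma_{k'-1}\ge\gamma\Big(\omega-\frac{C_0}R\mathbf 1_{\rm timeout}\Big).\tag{14}$$

Next, for $0\le b\le1/2$,
$$|G((1+b)u)-G(u)|\le C\min(u,1)\,b^{3/4}.$$
For $u\le1/6$ this follows by differentiation. For larger $u$ it follows because translating $\log|1-e^v|$ by at most $b$ changes it by $O(b\log(1/b))$ in $L^1$ on any interval of length $1$. The steps that start during an interrupted charge have total length at most $\ell$, apart from the last. Replacing $G((1+b)h)$ by $G(h)$ on these steps thus costs at most $CR^{-3/2}\le\gamma/10$, for large $R$.

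Now sum the increments of $\Phi+\gamma\log s$, treating $\bar t$ as a final sample. In addition to $\sum_kG(h_k)$:

- each complete charge contributes at least $\gamma/2$;
- each interrupted charge contributes at least $-\gamma/5$;
- each pulse contributes at least $-\gamma C_0R^{-1}\mathbf 1_{\rm timeout}$, by (14).

An unfinished final episode changes $\log s$ by at most a constant. Using (10), we obtain
$$\sum_k\psi(h_k)\le(1+2\gamma)\log\|W(\bar t)\|+C.$$
Finally, $\|W(\bar t)\|\le2\|z\cdot X_i(\bar t)\|\le4\|X_i(\bar t)\|$. This proves (b). ■

### B. Combining blocks of different curvatures

For the function $G$ alone, the next inequality would correspond to $\alpha=1/2$. The additional term in (7) allows a larger exponent.

**Lemma 5.** *There are absolute constants $\alpha\in(1/2,3/4]$ and $c,C>0$ such that, for all integers $J\ge0$ and all $u>0$,*
$$\sum_{r=0}^J2^{-r\alpha}\psi(2^ru)\ge c\log(1+u)-C2^{-J\alpha}.$$

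*Proof:* If $u\ge2R$, all terms are positive, and the first is at least $\log(u-1)$.

Let $u<2R$, and consider the series $\sum_{r\ge0}(2^ru)^{-\alpha}\psi(2^ru)$. At $\alpha=1/2$, the contribution of $G$ is a positive multiple of
$$\int_u^\infty\log|1-v|\,v^{-3/2}\,dv\ge0 .$$
The inequality holds because the integral over $(0,\infty)$ is zero, and the integrand is negative below $2$ and positive above $2$. Since $|G(v)|\le C\log(1+v)$, the contribution of $G$ for $\alpha\in[1/2,3/4]$ is at least $-C(\alpha-1/2)$, uniformly in $u$.

The other terms of (7) contribute at least
$$\gamma\Big(\frac{(4R)^{-\alpha}}{2(1-2^{-\alpha})}-\frac{R^{-\alpha}}5-\frac{4C_0}R\Big)\ge\frac{\gamma R^{-3/4}}{10}.$$
For $\alpha$ close enough to $1/2$, it follows that $\sum_{r\ge0}2^{-r\alpha}\psi(2^ru)\ge2cu^\alpha$. The terms with $r>J$ sum to at most
$$C2^{-J\alpha}\big(1+\log(1+2^Ju)\big)\le cu^\alpha+C'2^{-J\alpha}.$$
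Since $u^\alpha\ge\alpha\log(1+u)$, the claim follows. ■

### C. Proof of Theorem 1

By rescaling the costs and time, assume $M=1$. We must construct conjugate costs in $\mathcal F_{1,\kappa}$. Constants may now depend on $\mathcal G$, and $\kappa$ is large. Put
$$c_0=\min\Big(\frac1{100},\frac{\alpha-1/2}{10}\Big),\qquad T=\lfloor\kappa^{1/2+c_0}\rfloor,\qquad\beta=\kappa^{1/20},$$
$$H=\lfloor\kappa^{1/8}\rfloor,\qquad\theta=\kappa^{7/8},\qquad J=\lfloor\log_2(\kappa^{1/8}/3)\rfloor .$$

We generate a path $x(t)$ online and let the mechanism act on it. The variables $y_i(t)$ are defined by the differential equation in (3). We stop at the $(T+1)$-st triggering instant, or when $\max_i\|x_i\|$ first reaches $e^{2\beta}$, whichever comes first. Call this time $t^\circ$. Afterwards we exhibit costs that produce this path.

*The quadratic block.* Choose $\xi\in\mathbb R^N$ with $\xi_1\ne\xi_2$ and $(L\xi)_i\ne0$ for all $i$. Use the polynomials of degree at most $T+1$, with the $L^2$ norm for the uniform probability measure on $[2,\kappa-1]$. On this block set
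$$x_i=\xi_i+\lambda y_i .$$
As before, multiplication is projected onto the polynomial space. The projection has no effect up to $t^\circ$, since all degrees are at most $T$.

Evaluating the polynomials at $\lambda=0$ gives $y_i(t,0)=-t(L\xi)_i$, regardless of the broadcasts. Since $T/\sqrt\kappa\le\kappa^{1/100}$, (2) yields
$$\|y_i(t')-y_i(t)\|\ge e^{-\beta}|t'-t|\tag{15}$$
on this block, and hence on the whole space. In particular, $t^\circ$ is finite.

*The nonquadratic blocks.* Group the triggering instants into consecutive *epochs* of $H$ instants. An epoch ends when the next begins. Reserve one block of Section IV-A for each epoch, each owner $i$, and each curvature $\theta_r=2^r\theta$ with $0\le r\le J$. The total dimension is $O(TH^3\log\kappa)\le\kappa$. On any remaining coordinates set $x_i=2y_i$.

A block is *activated* at the first broadcast $t_0$ of its owner in its epoch. Before activation, keep its components of $x_l$ constant at $e^{-5\beta}\theta_rX_l(0)$. From activation to the end of the epoch, run Lemma 4 in the time variable $t'=\theta_rL_{ii}(t-t_0)$, and set
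$$x_l(t)=e^{-5\beta}\theta_rX_l(t'),\qquad y_l(t)=y_l(t_0)+e^{-5\beta}\big(Y_l(t')-Y_l(0)\big)$$
on this block. These formulas agree with the differential equation in (3).

When the epoch ends, or at $t^\circ$, fix a function $S$ from Lemma 4(a). Together with (6), it determines a conjugate cost on this block for every agent. Use the gradients of these costs from then on. The owner's curvatures lie in $[\theta_r/2,5\theta_r/2]$. By (5), those of the other agents lie in $[c\theta H^{-6},\theta_r]$. Both intervals are contained in $[2,\kappa-1]$. To a block that is never activated, assign the conjugate cost $\|y\|^2$.

*Realizing the path.* Let $\phi_i\in\mathcal F_{2,\kappa-1}$ be the sum of the block functions of agent $i$. Define the discrepancy
$$\nu_i(t)=x_i(t)-\nabla\phi_i(y_i(t)).$$
It is continuous, and it vanishes except on blocks that have not yet been activated. On those blocks $x_i$ is constant, and $y_i$ has speed at most $C\kappa e^{-5\beta}$. Hence $\nu_i$ is $C\kappa^3e^{-5\beta}$-Lipschitz in time.

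Also $\|\dot y_i\|\le Ce^{2\beta}$. By (15), the data $y_i(t)$, $\nu_i(t)$ and $\int_0^t\langle\nu_i,\dot y_i\rangle$ satisfy (1) with $\delta=C\kappa^3e^{-\beta}<1/7$. Let $S_i$ be given by Lemma 1, and define
$$f_i=(\phi_i+S_i)^*\in\mathcal F_{1/\kappa,1}.$$
Then $x_i(t)=\nabla f_i^*(y_i(t))$ on $[0,t^\circ]$. By causality and induction over the triggering instants, the mechanism produces exactly the constructed path on these costs.

*Counting.* Suppose that (4) holds and that $[0,\bar t)$ contains at most $T$ instants. We have $\|x_i(0)\|\le C$, and $e(0)>0$ because $\xi_1\ne\xi_2$. Since $x_i(0)$ minimizes $f_i$, strong convexity and smoothness give $\|x^*\|+e(0)\le C\kappa$. By (4), $\|x_i(t)\|\le C\kappa e^\beta<e^{2\beta}$ on $[0,\bar t]$. Hence $\bar t\le t^\circ$.

Let $\tau_l$ be the lengths of the pieces into which the triggering instants cut $[0,\bar t]$, and put
$$\Sigma=\sum_l\log(1+\theta\tau_l).$$

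We first bound $\Sigma$ from below. On the quadratic block, let
$$P(\lambda)=\frac{x_1(\bar t,\lambda)-x_2(\bar t,\lambda)}{\xi_1-\xi_2}.$$
Then $P(0)=1$ and $\|P\|\le C\kappa^{-2}$. By (2), $|P|\le1/4$ on $[2,\kappa-1]$.

For complex $\lambda$, piece $l$ multiplies the running maximum of $\max_i|x_i(t,\lambda)|$ by at most $1+C|\lambda|\tau_l$. Thus $|P|\le Ce^{C\Sigma}$ for $|\lambda|\le\theta$. By Cauchy's estimates, a Taylor polynomial of $P$ of degree $k\le C(1+\Sigma)$ approximates $P$ within $1/4$ for $|\lambda|\le\theta/2$. This polynomial equals $1$ at zero, and its modulus is at most $1/2$ on $[2,\theta/2]$. By (2), $k\ge c\sqrt\theta$. Therefore
$$1+\Sigma\ge c\kappa^{7/16}.\tag{16}$$

We now bound $\Sigma$ from above. Fix an epoch and an owner. Let $h_k$ be the lengths of the owner's steps in that epoch, with the last one cut off at the end of the epoch or at $\bar t$. In each of the corresponding blocks $\|X_i\|\le e^{7\beta}$. Lemma 4(b) gives
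$$\sum_k\psi(2^r\theta L_{ii}h_k)\le C\beta,\qquad0\le r\le J.$$
Multiplying by $2^{-r\alpha}$, summing over $r$ and using Lemma 5, we obtain
$$\sum_k\log(1+\theta h_k)\le C\big(\beta+H\kappa^{-\alpha/8}\big).$$
Each piece $\tau_l$ is the initial part of a step of an agent that broadcasts at its left endpoint. Different pieces give different steps. Summing over owners and epochs therefore yields
$$\Sigma\le C\Big(\frac TH+1\Big)\big(\beta+H\kappa^{-\alpha/8}\big)\le C\kappa^{c_0}\big(\kappa^{17/40}+\kappa^{1/2-\alpha/8}\big).$$
By the choice of $c_0$, the right side is $o(\kappa^{7/16})$. This contradicts (16). ■

## V. An Example

In the proof above, every agent owns nonquadratic blocks, and the other agents are strongly anisotropic on them. The conclusion can fail if some agents have simple costs, because they can then store momentum for the rest of the network.

**Theorem 2.** *Consider the path graph $1$–$2$–$3$ with unit weights. For each $\kappa\ge1$ there is a fixed asynchronous schedule with the following property. In every dimension, for every $f_1\in\mathcal F_{1/\kappa,1}$ and all costs $f_j(x)=\frac12\|x-p_j\|^2$, $j=2,3$, the error after $k$ broadcasts is at most $C\kappa^Ce^{-ck/\sqrt\kappa}e(0)$, with absolute constants $c,C>0$.*

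*Proof:* While agent 1 is silent, the pair $u=(u_2,u_3)=(x_2-\hat x_1,x_3-\hat x_1)$ satisfies
$$\dot u=-A\hat u,\qquad A=\begin{pmatrix}2&-1\\-1&1\end{pmatrix}.$$
Let $\mathcal S$ be the semigroup of invertible $2\times2$ matrices that schedules can apply to $u$ between two joint broadcasts of agents 2 and 3. We use an eigenbasis of $A$, whose eigenvalues $a_1,a_2$ are positive and distinct.

Three joint steps realize any invertible diagonal matrix. To see this, take the third step long, and find the first two near $1/a_1$ and $1/a_2$ by the inverse function theorem. The step lengths remain bounded when the target matrices are bounded.

Next, let agent 2 broadcast alone after time $\tau$, and let both broadcast after time $2\tau$. This realizes $Q=I-2\tau A+\tau^2AEA$, where $E$ projects onto the component of agent 2. For small $\tau$, $Q$ is invertible and has four nonzero entries in the eigenbasis. The adjugate formula then gives $Q^{-1}=D_1QD_2$ with diagonal $D_1,D_2$. Hence $Q^{-1}\in\mathcal S$.

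The matrix $\Pi=Q\operatorname{diag}(1,0)Q^{-1}$ has two nonzero off-diagonal entries. Together with its conjugate by $\operatorname{diag}(2,1)$ and the diagonal matrices, it spans all $2\times2$ matrices. The corresponding one-parameter groups lie in $\mathcal S$, so their products cover a neighborhood of the identity. Since $\mathcal S$ also contains diagonal matrices of negative determinant, $\mathcal S=GL_2(\mathbb R)$. By a finite covering, every matrix in a compact subset is realized with a bounded number of broadcasts in bounded time.

After a broadcast of all three agents, put $g=-(u_2+u_3)/2$ and $v=u_2-u_3$. Since $\sum_iy_i=0$,
$$g=\nabla\phi(y_1),\qquad\phi(y)=f_1^*(y)+\tfrac14\|y-p_2-p_3\|^2\in\mathcal F_{1,2\kappa}.$$
Let $\mu=(\sqrt{2\kappa}-1)/(\sqrt{2\kappa}+1)$, and let agents 2 and 3 realize the linear map
$$v'=\mu\Big(v-\frac g{2\kappa}\Big),\qquad g'=g+\frac12\Big(v'-\frac g{2\kappa}\Big).$$
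For $\kappa\ge1$, these maps lie in a fixed compact subset of $GL_2(\mathbb R)$.

The operation changes $y_1$ by $2(g'-g)=v'-g/(2\kappa)$. Agent 1 joins the final broadcast. This leaves $v'$ unchanged and replaces $g'$ by the new gradient of $\phi$. The result is one iteration of Nesterov's method [21], with extrapolated point $y_1$ and main iterate $y_1-v$. Its standard linear convergence estimate proves the claim, because $\|y_1-y_1^*\|+\|v\|$, where $y_1^*$ minimizes $\phi$, is equivalent to $e$ up to a factor polynomial in $\kappa$. Within an iteration, the error grows by at most such a factor. ■

## VI. Conclusions

We studied the sample-and-hold ZGS algorithm under arbitrary deterministic causal triggering. For strongly convex costs with Lipschitz gradients in high dimension, a mechanism with overshoot at most $\exp(\kappa^{1/20})$ needs polynomially more than $\sqrt\kappa$ triggering instants, on every connected graph. Within this model, optimal communication requires a change in the dynamics or in the transmitted values. This holds even though asynchronous schedules can implement momentum for special costs. The best attainable exponent remains open, as do randomized asynchronous mechanisms and the removal of the overshoot restriction.
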